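# A Short Proof of the Regret Bound for Deadline-Constrained Online Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

A lossless store receives adversarial arrivals, must consume each of them within $H$ rounds, and pays adversarial jointly convex costs of storage and consumption. Asgari proved that regret $O(L_u\sqrt{HT}+L_xH^{3/2}\sqrt T)$ against all fixed age-allocation policies is attainable, using a binary tree of delayed learners. We give a short proof with one learner and no delayed feedback. The cumulative losses of the $H$ service ages are perturbed by a Gaussian random walk indexed by age. A deterministic controller keeps at most the expected stock of the perturbed leader and consumes the rest, oldest first. The analysis needs two elementary lemmas: the leader moves slowly, and the store can track it. A separate short argument shows that the term $L_u\sqrt{HT}$ is necessary when $T\ge2H$.

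## 1 Introduction

Suppose that every unit entering a store must leave within $H$ rounds, and that each round's cost is announced only after the controller acts. A natural benchmark serves the same fraction of every arrival at each age. Asgari [3, Theorem 6.5] showed how to compete with the best such policy while meeting every deadline, with no logarithmic factor in the regret.

Once the costs are linearized, there are only $H$ competitors: policy $i$ serves everything at age $i$. Passing from policy $i$ to policy $j$ requires changing the stock by up to $|i-j|$. The problem is therefore one of choosing among experts on a line, with a charge for the distance moved. The usual estimates for exponential weights lose a factor $\sqrt{\log H}$ here.

We avoid this loss by following a leader perturbed by a Gaussian random walk along the line. Let $\kappa\le\sqrt H$ be the expected maximum of the walk. At learning rate $\eta$, the perturbation adds $\kappa/\eta$ to the regret. The same number also controls movement: a loss of unit range displaces the leader by at most $\eta\kappa$ in expectation. Balancing the two effects gives the factor $\kappa\sqrt T\le\sqrt{HT}$.

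### 1.1 Contributions and organization

Write $T$ for the horizon and $L_x,L_u$ for the bounds on the two components of the subgradients.

1. **A short proof of the regret bound.** Under the hypotheses of [3, Theorem 6.5], Theorem 5.3 gives a deterministic, deadline-feasible controller whose regret on every realized sequence is at most
$$\sqrt{8/\pi}\,[2L_u+(H-1)L_x]\sqrt{H(T-1)}.$$
The closed form obtained from [3, (6.15) and (6.18)] has $1+\sqrt2\approx2.41$ in place of $\sqrt{8/\pi}\approx1.60$. Appendix A also recovers the exact expression in [3, (6.18)].

2. **Necessity of the consumption term.** For $H\ge2$ and $T\ge2H$, Theorem 7.1 gives an $\Omega(L_u\sqrt{HT})$ lower bound for consumption-only costs. This settles, in that range, the question left open in [3, Section 10.4].

Section 2 reviews earlier work, and Section 3 states the model. The whole proof of the regret bound is in Sections 4 and 5. Sections 6 and 7 treat computation and the lower bound, and Section 8 concludes.

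## 2 Related Work

### 2.1 Storage control and deadlines

The model, the benchmark, and the regret rate are due to Asgari [3], whose proof is the only earlier one we know. It routes each arrival through a balanced tree of age intervals, and a node covering $d$ ages runs $d$ interleaved copies of mirror descent. The analysis regroups the costs by arrival, defines hypothetical subtree values, decomposes the regret over nodes, and sums the delayed local bounds along a path. Our argument keeps the initial linearization and needs none of these later steps.

Bounding the regret of a slowly moving learner and then paying for its movement is a standard plan. Geulen, Vöcking, and Winkler [8] use it for buffers, and Anava, Hazan, and Mannor [2] for losses with memory. Its closest instances are [5, 4], which treat storage with decay. There, decay makes the tracking error contract. In Lemma 5.2, the deadline limits how long an error can persist.

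### 2.2 Perturbed leaders

Following a perturbed leader goes back to Hannan [10]. Inequality (5.6) is the be-the-leader argument of Kalai and Vempala [12]. Abernethy et al. [1, Lemma 9] bound the trace of the Hessian of a Gaussian-smoothed maximum by the expected maximum of the noise, and (5.1) is a version of their calculation. Cohen and Hazan [6] study Gaussian perturbations for sets of binary vectors, and Negrea, Terenin, and Farina [14] allow general covariances.

Our walk amounts to independent noise on the binary vectors $(\mathbf 1_{\{i>k\}})_{k<H}$, which correspond to the cumulative coordinates of [4]. Because these vectors are nested, the trace calculation bounds the distance moved by the leader. Suggala and Netrapalli [15] bound such distances for Lipschitz losses under a linear perturbation. The random walks of Devroye, Lugosi, and Neu [7] run in time, whereas ours runs across the experts.

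### 2.3 Scope of the contribution

What we add is the choice of perturbation, the resulting movement bound, and a tracking rule that respects deadlines. The controller differs from that of [3] and is more expensive to evaluate. We do not treat the forecast and shortened-deadline refinements of [3]. The tree-specific path sum [3, (6.16)] is matched only up to an absolute factor; see Appendix A.

## 3 Model, Information, and Benchmark

Write $[n]=\{1,\dots,n\}$ and $v_+=\max\{v,0\}$. Empty sums are zero.

### 3.1 Dynamics, deadlines, and costs

Fix integers $1\le H\le T$. The stock $x_t$, consumption $u_t$, and arrival $w_t\in[0,1]$ satisfy
$$x_1=0,\qquad x_{t+1}=x_t-u_t+w_t,\qquad 0\le u_t\le x_t,$$
with $w_s=0$ for $s\le0$. Arrival $w_s$ has age $t-s$ in round $t$. A controller is *deadline feasible* if it consumes all of $w_s$ in rounds $s+1,\dots,s+H$, for every $s$. No costs are charged after round $T$.

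The controller chooses $u_t$, then sees $w_t$ and $c_t$, and pays $c_t(x_t,u_t)$. Each $c_t$ is convex on $\mathcal D_H=\{(x,u):0\le u\le x\le H\}$. At the realized pair, an oracle supplies $(\zeta_t^x,\zeta_t^u)$ with $|\zeta_t^x|\le L_x$, $|\zeta_t^u|\le L_u$, and
$$c_t(x_t,u_t)-c_t(x,u)\le\zeta_t^x(x_t-x)+\zeta_t^u(u_t-u)\qquad\text{for all }(x,u)\in\mathcal D_H. \tag{3.1}$$
The bounds $L_x,L_u\ge0$ are known. Arrivals and costs may depend on the controller's actions.

### 3.2 Fixed age-allocation policies

For any integer $i\ge0$, let
$$X_t(i)=w_{t-1}+\dots+w_{t-i}.$$
This function of $i$ is nondecreasing and $1$-Lipschitz, and
$$X_t(i)+w_t=X_{t+1}(i+1). \tag{3.2}$$

Let $\Delta_H$ be the probability simplex on $[H]$. The policy $\mathbf m\in\Delta_H$ serves fraction $m_i$ of each arrival at age $i$, so its trajectory is
$$x_t(\mathbf m)=\sum_{i=1}^Hm_iX_t(i),\qquad u_t(\mathbf m)=\sum_{i=1}^Hm_iw_{t-i}.$$
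With the realized arrivals and costs held fixed, the regret is
$$\mathrm{Reg}_T(\Delta_H)=\sum_{t=1}^Tc_t(x_t,u_t)-\min_{\mathbf m\in\Delta_H}\sum_{t=1}^Tc_t(x_t(\mathbf m),u_t(\mathbf m)).$$
If $H=1$ or $L_x=L_u=0$, immediate service has zero regret. We exclude these cases and put $N=T-1\ge1$.

## 4 A Perturbed Leader and a Stock Target

Let $\xi_1,\dots,\xi_{H-1}$ be independent standard normal variables, with density $\varphi$ and distribution function $\Phi$. Put
$$Z_i=\sum_{k<i}\xi_k\quad(i\in[H]),\qquad \kappa=\mathbb E\max_{i\in[H]}Z_i.$$
Lévy's reflection inequality states that $\mathbb P(\max_iZ_i>a)\le2\,\mathbb P(Z_H>a)$ for $a\ge0$. Integrating over $a$ gives
$$\kappa\le\mathbb E|Z_H|=\sqrt{2(H-1)/\pi}. \tag{4.1}$$
For $f:[H]\to\mathbb R$, the *leader* $I(f)$ is the smallest $i$ that minimizes $f(i)-Z_i$.

**Algorithm 1** Oldest-first service with a stock target

*Require:* a learning rate $\eta>0$. Set $f_1=0$. For $t=1,\dots,T$:

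1. With $I_t=I(f_t)$, compute the target $b_t=\mathbb E\,X_t(I_t-1)$.
2. Consume $u_t=(x_t-b_t)_+$, oldest resource first.
3. Observe $w_t$ and $(\zeta_t^x,\zeta_t^u)$. Set $f_{t+1}=f_t+\eta\ell_t$, where
$$\ell_t(i)=\zeta_t^xX_t(i)+\zeta_t^uw_{t-i}.$$

In round $T+1$, consume whatever remains.

The walk is only a variable of integration, so the controller is deterministic. The analysis fixes a realized input sequence, however it was generated. Then $\ell_t,f_t,x_t,u_t$ are nonrandom, and all the $I_t$ are functions of the same walk.

The controller is deadline feasible. Indeed, $b_t\ge0$ gives $0\le u_t\le x_t$, and
$$x_t-u_t\le b_t\le X_t(H-1).$$
If resource of age at least $H$ survived round $t$, the arrivals of ages $1,\dots,H-1$ would be untouched, and $x_t-u_t$ would exceed $X_t(H-1)$. The same display gives $x_{t+1}\le H$, so every realized pair lies in $\mathcal D_H$.

## 5 Regret Analysis

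### 5.1 Movement of the leader

**Lemma 5.1 (Stability).** *Let $f,g:[H]\to\mathbb R$, with $|g(i)-g(j)|\le\delta$ for all $i,j$. Then*
$$\mathbb E|I(f+g)-I(f)|\le\kappa\delta.$$

*Proof.* For $h:[H]\to\mathbb R$ and $k\in[H-1]$, define
$$D_k(h)=\min_{i>k}\{h(i)-Z_i+\xi_k\}-\min_{i\le k}\{h(i)-Z_i\}.$$
This variable does not depend on $\xi_k$, and $I(h)>k$ holds exactly when $\xi_k>D_k(h)$. Since $\mathbb E[\xi_k\mathbf 1_{\{\xi_k>a\}}]=\varphi(a)$ for every real $a$, conditioning on the other increments gives
$$\sum_k\mathbb E\,\varphi(D_k(h))=\mathbb E\sum_k\xi_k\mathbf 1_{\{k<I(h)\}}=\mathbb E\,Z_{I(h)}\le\kappa. \tag{5.1}$$

The distance $|I(f+g)-I(f)|$ counts the $k$ for which $\xi_k$ lies between $D_k(f)$ and $D_k(f+g)$. The map $\theta\mapsto D_k(f+\theta g)$ is continuous and piecewise linear, with slopes of the form $g(i)-g(j)$. Hence, by (5.1),
$$\begin{aligned}
\mathbb E|I(f+g)-I(f)|&=\sum_k\mathbb E\big|\Phi(D_k(f+g))-\Phi(D_k(f))\big|\\
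&\le\delta\int_0^1\sum_k\mathbb E\,\varphi(D_k(f+\theta g))\,d\theta\le\kappa\delta.\qquad\square
\end{aligned}$$

### 5.2 Tracking the leader

The leader's expected stock and consumption are
$$\bar x_t=\mathbb E\,X_t(I_t),\qquad \bar u_t=\mathbb E\,w_{t-I_t},$$
so that $b_t=\bar x_t-\bar u_t$. Put $\beta=H^2/(4(H-1))$, and note that $1\le\beta\le H-1$.

**Lemma 5.2 (Tracking).** *If $\mathbb E|I_{t+1}-I_t|\le\varepsilon$ for all $t$, then*
$$\sum_{t=1}^T|u_t-\bar u_t|\le N\varepsilon,\qquad \max_{t\in[T]}|x_t-\bar x_t|\le\beta\varepsilon.$$

*Proof.* Let $e_t=(b_t-x_t)_+$ be the shortfall from the target. Then $x_t-u_t=b_t-e_t$, and $u_t=0$ whenever $e_t>0$. All these quantities vanish in round one. For $t\ge2$, (3.2) gives $x_t+e_{t-1}=\mathbb E\,X_t(I_{t-1})$, and therefore
$$|x_t-\bar x_t+e_{t-1}|\le\varepsilon. \tag{5.2}$$

We have $x_t-\bar x_t=(u_t-\bar u_t)-e_t$, and $u_t-\bar u_t\le0$ whenever $e_t>0$. Thus
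$$|u_t-\bar u_t|+e_t=|x_t-\bar x_t|\le e_{t-1}+\varepsilon.$$
Summing over $t=2,\dots,T$ proves the first claim.

By (5.2), $x_t-\bar x_t\le\varepsilon\le\beta\varepsilon$. For the other direction, let $s$ be the last round before $t$ with $e_s=0$. Nothing is consumed in the $j=t-s-1$ intervening rounds, so (3.2) gives
$$x_t=b_s+w_s+\dots+w_{t-1}=\mathbb E\,X_t(I_s+j).$$
The distance $d=|I_t-I_s|$ satisfies $d\le H-1$ and $\mathbb Ed\le(j+1)\varepsilon$. Consequently,
$$\bar x_t-x_t\le\mathbb E(d-j)_+\le\Big(1-\frac j{H-1}\Big)_+\mathbb Ed\le\frac{(H-1-j)_+(j+1)}{H-1}\,\varepsilon\le\beta\varepsilon.\qquad\square$$

### 5.3 The general upper bound

Set
$$B=L_u+(H-1)L_x,\qquad C=2L_u+(1+\beta)L_x,\qquad G=2L_u+(H-1)L_x.$$

**Theorem 5.3 (Regret under adversarial joint costs).** *Algorithm 1 with $\eta=(BCN)^{-1/2}$ is deadline feasible. On every realized sequence of arrivals and costs,*
$$\mathrm{Reg}_T(\Delta_H)\le2\kappa\sqrt{BCN}. \tag{5.3}$$
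*In particular,*
$$\boxed{\mathrm{Reg}_T(\Delta_H)\le\sqrt{8/\pi}\,[2L_u+(H-1)L_x]\sqrt{H(T-1)}=O\big(L_u\sqrt{HT}+L_xH^{3/2}\sqrt T\big).} \tag{5.4}$$

*Proof.* Feasibility was shown in Section 4. Since arrivals lie in $[0,1]$, we have $|\ell_t(i)-\ell_t(j)|\le L_u+L_x|i-j|\le B$. Lemma 5.1 then gives
$$\mathbb E|I_{t+1}-I_t|\le\varepsilon:=\eta\kappa B,\qquad \mathbb E\,\ell_t(I_t)\le\mathbb E\,\ell_t(I_{t+1})+(L_u+L_x)\varepsilon. \tag{5.5}$$

Let $M_t=\min_i\{f_t(i)-Z_i\}$. Evaluating at $I_{t+1}$ shows that $M_{t+1}\ge M_t+\eta\ell_t(I_{t+1})$. Also, $\mathbb EM_1=-\kappa$ and $\mathbb EM_{T+1}\le f_{T+1}(i)$ for every $i$. Telescoping gives
$$\sum_{t=1}^T\mathbb E\,\ell_t(I_{t+1})\le\sum_{t=1}^T\ell_t(i)+\frac\kappa\eta\qquad(i\in[H]). \tag{5.6}$$

Fix $\mathbf m\in\Delta_H$. Since $\mathbb E\,\ell_t(I_t)=\zeta_t^x\bar x_t+\zeta_t^u\bar u_t$, inequality (3.1) implies
$$c_t(x_t,u_t)-c_t(x_t(\mathbf m),u_t(\mathbf m))\le L_x|x_t-\bar x_t|+L_u|u_t-\bar u_t|+\mathbb E\,\ell_t(I_t)-\sum_im_i\ell_t(i).$$
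Round one contributes nothing, and $\ell_1=0$. Summing over the other $N$ rounds and applying Lemma 5.2, (5.5), and (5.6) gives
$$\mathrm{Reg}_T(\Delta_H)\le CN\varepsilon+\frac\kappa\eta=\kappa\Big(\eta BCN+\frac1\eta\Big)=2\kappa\sqrt{BCN}.$$
Finally, $B\le G$ and $(H-1)C\le(H-1)(2L_u+HL_x)\le HG$, so (4.1) yields (5.4). $\square$

## 6 Implementation

The controller stores $f_t$ and the last $H$ arrivals, which takes $O(H)$ memory. Each round requires $O(H)$ arithmetic and one Gaussian expectation. The controller of [3] needs no integration and uses $O(H\log H)$ memory and arithmetic per round.

The expectation can be replaced by an average of $n$ fresh samples, each costing $O(H)$. This average lies in $[0,X_t(H-1)]$, so deadlines are still met with certainty. For $\rho\in(0,1)$, take $n=\lceil HT\log(2T/\rho)\rceil$. By Hoeffding's inequality and a union bound, all targets are then accurate to within $\delta=\sqrt{H/T}$ with probability at least $1-\rho$.

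On this event, compare the sampled controller with Algorithm 1 driven by the same arrivals and slopes. The residual stock $y_t=x_t-u_t$ obeys $y_t=\min\{y_{t-1}+w_{t-1},b_t\}$. By induction, the two stocks differ by at most $\delta$ and the two actions by at most $2\delta$. Section 5 bounds the linearized regret for arbitrary bounded slopes, so sampling adds at most $(L_x+2L_u)\sqrt{HT}$ to (5.4).

## 7 A Matching Lower Bound for Consumption Costs

The storage term in (5.4) is sharp by [3, Theorem 10.2]. For the consumption term we also use one random sign per block, as in that theorem and in [13].

**Theorem 7.1 (Necessity of the consumption term).** *Let $H\ge2$ and $T\ge2H$. For every causal deadline-feasible controller, possibly randomized, there is a fixed input sequence with costs $c_t(x,u)=a_tu$, $|a_t|\le L_u$, on which*
$$\mathbb E[\mathrm{Reg}_T(\Delta_H)]\ge\frac{L_u\sqrt{HT}}{8\sqrt2}.$$

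*Proof.* Use $n=\lfloor T/(2H)\rfloor\ge T/(4H)$ blocks of $2H$ rounds and independent uniform signs $\sigma_1,\dots,\sigma_n$. In block $j$, one unit arrives in each of the first $H-1$ rounds, and $a_t=\sigma_jL_u$ in the last $H$ rounds. All other arrivals and costs are zero.

The deadlines force the controller to consume, in the second half of a block, exactly the stock it holds when that half begins. This stock is independent of $\sigma_j$, so the controller's expected total cost is zero.

Serving everything at age one costs zero. Serving everything at age $H$ costs $(H-1)L_uS$, where $S=\sum_j\sigma_j$. Khintchine's inequality $\mathbb E|S|\ge\sqrt{n/2}$ [9] shows that the expected regret is at least
$$\frac{(H-1)L_u}2\,\mathbb E|S|\ge\frac{HL_u}4\sqrt{\frac T{8H}}=\frac{L_u\sqrt{HT}}{8\sqrt2}.$$
Some fixed choice of signs attains at least this average. $\square$

## 8 Conclusion

Hard deadlines can be met by capping the stock and serving the oldest resource first. What remains is to learn a service age that moves slowly. A Gaussian walk across the ages does this at the optimal rate, because its expected maximum bounds both the cost of the perturbation and the movement of the leader.

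## A Comparison of Explicit Constants

This appendix is not needed for Theorem 5.3. The boxed bound [3, (6.18)] reads
$$\mathrm{Reg}_T(\Delta_H)\le\tfrac12G\Lambda_H\sqrt N,\qquad \Lambda_H=\sum_{j=0}^{\lceil\log_2H\rceil-1}\sqrt{\lceil H/2^j\rceil}, \tag{A.1}$$
and it implies [3, (6.17)]. We show that (5.3) implies (A.1) for $H\ge3$, and we treat $H=2$ directly.

Kac's formula [11] states that a random walk $S_k$ with $S_0=0$ and integrable i.i.d. increments satisfies $\mathbb E\max_{0\le k\le n}S_k=\sum_{k=1}^n\mathbb E(S_k)_+/k$. Thus $\kappa=\sum_{k=1}^{H-1}(2\pi k)^{-1/2}$.

**The case $H\ge4$.** Summing $k^{-1/2}\le(1+\sqrt2)(\sqrt{k+1}-\sqrt k)$ gives $\sqrt{2\pi}\,\kappa\le(1+\sqrt2)(\sqrt H-1)$. A geometric sum gives $\Lambda_H\ge(2+\sqrt2)(\sqrt H-1)$. Hence $2\kappa\le\Lambda_H/\sqrt\pi$. The ratio $(1+\beta)/(H-1)$ decreases in $H$ and equals $7/9$ at $H=4$. With $Y=(H-1)L_x$, it follows that
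$$BC\le(L_u+Y)\big(2L_u+\tfrac79Y\big)\le\tfrac79G^2\le\tfrac\pi4G^2.$$
Substitution in (5.3) gives (A.1).

**The case $H=3$.** Here $2\kappa<1.37$ and $BC\le\frac{17}{16}G^2$, so $2\kappa\sqrt{BC}\le\frac32G\le\frac12G\Lambda_3$.

**The case $H=2$.** To obtain the exact constant, we use the one-node case of the controller in [3]. Serve fraction $p_s$ of $w_s$ at age one and the rest at age two. Set the slopes to zero after round $T$, and let
$$g_s=w_s(\zeta^u_{s+1}-\zeta^u_{s+2}-\zeta^x_{s+2}),\qquad |g_s|\le G.$$
Start from $p_1=p_2=1/2$, and let $p_{s+2}$ be the projection of $p_s-\gamma g_s$ onto $[0,1]$. This value is known before it is needed in round $s+3$. By (3.1), the regret against $\mathbf m$ is at most $\sum_{s=1}^Ng_s(p_s-m_1)$. Summing
$$2\gamma g_s(p_s-m_1)\le(p_s-m_1)^2-(p_{s+2}-m_1)^2+\gamma^2G^2$$
bounds it by $1/(4\gamma)+\gamma G^2N/2$. The choice $\gamma=1/(G\sqrt{2N})$ gives $G\sqrt{N/2}$, which is (A.1).

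Finally, the root term alone makes the path sum [3, (6.16)] at least $\frac12G\sqrt{HN}$. The bound (5.4) is therefore at most $3.2$ times that expression, for all parameter values.

## References

[1] Jacob Abernethy, Chansoo Lee, Abhinav Sinha, and Ambuj Tewari. Online linear optimization via smoothing. In *Conference on Learning Theory*, 2014. arXiv:1405.6076.

[2] Oren Anava, Elad Hazan, and Shie Mannor. Online learning for adversaries with memory: Price of past mistakes. In *Advances in Neural Information Processing Systems*, volume 28, 2015.

[3] Kamiar Asgari. Deadline-constrained online allocation. Preprint.

[4] Kamiar Asgari. Optimal regret for online storage control via cumulative policies, 2026. Preprint, arXiv:2609.21262.

[5] Kamiar Asgari and Michael J. Neely. Online constrained control of storage systems via simplex disturbance-action policies, 2026. Preprint, arXiv:2609.07690.

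[6] Alon Cohen and Tamir Hazan. Following the perturbed leader for online structured learning. In *International Conference on Machine Learning*, 2015.

[7] Luc Devroye, Gábor Lugosi, and Gergely Neu. Prediction by random-walk perturbation. In *Conference on Learning Theory*, 2013. arXiv:1302.5797.

[8] Sascha Geulen, Berthold Vöcking, and Melanie Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. In *Conference on Learning Theory*, 2010.

[9] Uffe Haagerup. The best constants in the Khintchine inequality. *Studia Mathematica*, 70(3):231–283, 1981.

[10] James Hannan. Approximation to Bayes risk in repeated play. In *Contributions to the Theory of Games*, volume III, pages 97–139. Princeton University Press, 1957.

[11] Mark Kac. Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Mathematical Journal*, 21:501–509, 1954.

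[12] Adam Kalai and Santosh Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.

[13] Raunak Kumar, Sarah Dean, and Robert D. Kleinberg. Online convex optimization with unbounded memory. In *Advances in Neural Information Processing Systems*, volume 36, 2023.

[14] Jeffrey Negrea, Alexander Terenin, and Gabriele Farina. Anisotropic Gaussian follow-the-perturbed-leader for structured online learning. Preprint, arXiv:2612.49037.

[15] Arun Sai Suggala and Praneeth Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. In *Algorithmic Learning Theory*, 2020. arXiv:1903.08110.
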